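# Oscillating Batch Sizes for SGD: A Tight 1/K³ Rate on Large Quadratic Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study plain mini-batch SGD on a sum of $n$ smooth convex functions, with independent batches and with step and batch sizes fixed in advance. For strongly convex quadratics with condition number $\kappa$, and $n$ large relative to the condition numbers, we determine the optimal number of gradient evaluations up to constants and an additive burn-in cost. After $1\le K\le\sqrt\kappa$ epochs, the optimal squared error due to noise has order $1/(nK^3)$. Constant or increasing batch sizes cannot beat $1/(nK)$, whatever the step sizes. For larger $n$, the upper bound holds in probability for objectives with Lipschitz Hessian. In contrast, suppose the objective is only smooth and strongly convex and the noise is constrained only through its variance. Then no schedule with nonnegative steps beats $1/(nK)$ once $\log\kappa\gtrsim\log^2(2+K)$.

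## 1 Introduction

SGD (Robbins and Monro, 1951) has two ways to reduce its noise: shorter steps and larger batches. Gower et al. (2019) optimize a constant batch size for finite sums. Friedlander and Schmidt (2012) let the batch grow to the whole dataset, and Smith et al. (2018) replace step decay by batch growth. Harshvardhan (2021) optimizes the batch size at each iteration and obtains an increasing schedule. That work finds no significant difference between the two controls: both give error $O(1/N)$ after $N$ gradient evaluations.

This leaves open what the best joint schedule achieves, and whether changing the batch size does anything that changing the step size cannot. We answer both questions for large quadratic finite sums. Let $\mu$ be the strong convexity constant, $\bar h$ the gradient noise at the optimum, and $\kappa,\kappa_{\max}$ the condition numbers of Section 3. Suppose $n\ge\kappa\kappa_{\max}\log^5\kappa$ and the initial squared distance may be as large as $\bar h/\mu^2$. Ignoring burn-in, the optimal worst-case squared error after $1\le K\le\sqrt\kappa$ epochs has the following order.

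| Predetermined schedules | Optimal error |
|---|---|
| Nondecreasing batch sizes, any step sizes | $\bar h/(\mu^2nK)$ |
| Any batch sizes, step sizes in $[0,2/L]$ (for $K\le\kappa/32$) | $\bar h/(\mu^2nK)$ |
| Any batch sizes, any step sizes | $\bar h/(\mu^2nK^3)$ |

The optimal schedule alternates a long full-batch step with a run of short mini-batch steps. The long steps make most of the progress and add no noise. The short steps repair the instability that the long steps cause. Their total length is only about $1/(\mu K)$, against $1/\mu$ for ordinary SGD, and this saves a factor $K^2$ in variance.

Long Chebyshev steps go back to Young (1953). We use the ordering of Lebedev and Finogenov (1971), whose stability was developed by Agarwal et al. (2021). Damping a long step by short ones appears in Gear and Kevrekidis (2003) and Oymak (2021). Grimmer and Shen (2026) and Bai and Zhou (2026) find optimal step sizes at a fixed noise level, where the usual statistical term remains. Recent work on varying batch sizes includes Wang et al. (2026) and the preprint *The Sample Cost of Long Gradient Steps* (2027). Our gain comes from combining long steps with the finite population factor $1/\tau-1/n$ in the variance of a batch of size $\tau$.

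A term $1/(nK^3)$ also appears in bounds for random reshuffling on quadratics (Ahn et al., 2020), where it comes from dependence between batches. Variance reduction (Johnson and Zhang, 2013) converges linearly by changing the update. Here the batches are independent and the update is unchanged.

Sections 2 and 3 give the setting and assumptions. Section 4 proves the matching bounds, Section 5 treats the two restricted families of schedules, and Section 6 goes beyond quadratics.

## 2 Problem Setting

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, with $n\ge2$. The minimizer is $x^\star$.

**Definition 1.** A *schedule* is a deterministic list $(\gamma_t,\tau_t)_{t=1}^T$ with $T\ge1$, $\gamma_t\in\mathbb R$ and $\tau_t\in[1,n]$. Its *total complexity* is $\sum_t\tau_t$, the expected number of gradient evaluations. Its *error* is $\mathbb E\|x_T-x^\star\|^2$.

**Algorithm 1: SGD.** For $t=1,\dots,T$:

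1. Put each index in $S_t$ independently with probability $\tau_t/n$.
2. Set $x_t=x_{t-1}-\gamma_tg_t$, where $g_t=\frac1{\tau_t}\sum_{i\in S_t}\nabla f_i(x_{t-1})$.

Write $e_t=x_t-x^\star$ and $\xi_t=g_t-\nabla f(x_{t-1})$. For a budget $N$, put $K=N/n$.

Call a step *large-batch* if $\tau_t>n/2$ and *small-batch* otherwise. A budget $N$ allows at most $2K$ large-batch steps. A small-batch step has $1/\tau_t-1/n\ge1/(2\tau_t)$.

The letters $c,C$ denote positive universal constants that may change between lines.

## 3 Assumptions

**Assumption 1.** $f$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu\ge2$.

**Assumption 2.** Each $f_i$ is convex and $L_{\max}$-smooth, with $L_{\max}\ge L$. Put $\kappa_{\max}=L_{\max}/\mu$.

**Assumption 3.** $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\bar h$ and $\|e_0\|^2\le r_0$, where $\bar h,r_0>0$.

**Assumption 4.** $f$ is quadratic, with Hessian $A$.

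Schedules may depend on $n,\mu,L,L_{\max},\bar h,r_0$ and the target error. The next two lemmas are standard (see Gower et al., 2019).

**Lemma 1.** *Under Assumptions 1–3, conditionally on the past, $\xi_t$ has mean zero and*
$$\mathbb E\|\xi_t\|^2\le\Big(\frac1{\tau_t}-\frac1n\Big)\Big(2\bar h+4L_{\max}\big(f(x_{t-1})-f(x^\star)\big)\Big).\tag{1}$$

*Proof.* The variance equals $(1/\tau_t-1/n)\frac1n\sum_i\|\nabla f_i(x_{t-1})\|^2$. Convexity and smoothness give $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L_{\max}(f(x)-f(x^\star))$. Now use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. □

**Lemma 2.** *Under Assumptions 1–3, a schedule with batch size 1 and steps in $[0,1/L]$ reaches error $\epsilon$ with total complexity at most $C\big(\kappa_{\max}\log(2+r_0/\epsilon)+\bar h/(\mu^2\epsilon)\big)$.*

*Proof.* For $0\le\gamma\le1/(3L_{\max})$, expanding the square and using (1) gives
$$\mathbb E\|e_t\|^2\le(1-\gamma\mu)\mathbb E\|e_{t-1}\|^2+2\gamma^2\bar h.$$
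An error bound $r$ is therefore halved by $\lceil2/(\gamma\mu)\rceil$ steps of length $\gamma=\min\{1/(3L_{\max}),\mu r/(8\bar h)\}$. Sum the costs over $r=r_0,r_0/2,\dots$ while $r>\epsilon$. □

## 4 Optimal batch size schedules

### 4.1 The long steps

For $k$ a power of two and $\phi\in(0,\pi)$, define lists of angles by
$$\Theta(1,\phi)=(\phi),\qquad\Theta(2k,\phi)=\Theta(k,\phi/2)\ \text{followed by}\ \Theta(k,\pi-\phi/2).$$
Let $(\theta_1,\dots,\theta_k)=\Theta(k,\pi/2)$ and set
$$W=\frac{\mu k^2}2,\qquad\eta_j=\frac1{\mu+W\sin^2(\theta_j/2)}.$$
These are the Chebyshev steps for $[\mu,\mu+W]$, which may be a small part of the spectrum. We need the Lebedev–Finogenov bounds outside this interval too, so we give a proof.

**Lemma 3.** *Let $\lambda\ge\mu$ and $y=1+4\lambda/W$. For $1\le a\le b\le k$,*
$$y^{-(b-a+1)}\prod_{j=a}^b|1-\eta_j\lambda|\le\begin{cases}2k^2&\text{always},\\1&\text{if }b=k,\\1/5&\text{if }a=1,\ b=k.\end{cases}$$

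*Proof.* Put $z=1-2(\lambda-\mu)/W$. The Chebyshev polynomials satisfy $|\mathcal T_p(z)|\le y^p$, since they are bounded by $1$ on $[-1,1]$ and by $(2|z|)^p$ elsewhere. Also
$$|1-\eta_j\lambda|\le\frac{|z-\cos\theta_j|}{1-\cos\theta_j}.$$

Define the *size* of a list as the product of $|z-\cos\theta|/(y(1-\cos\theta))$ over its entries. The identity $\mathcal T_{2p}=2\mathcal T_p^2-1$ gives, by induction,
$$\prod_{\theta\in\Theta(p,\phi)}\frac{z-\cos\theta}{1-\cos\theta}=\frac{\mathcal T_p(z)-\cos\phi}{1-\cos\phi}.$$
So $\Theta(p,\phi)$ has size at most $w(\phi)=1/\sin^2(\phi/2)$, and at most $1$ if $\phi\ge\pi/2$. We have $w\ge1$ and $w(\phi/2)w(\pi-\phi/2)=4w(\phi)$. By induction, every prefix of $\Theta(p,\phi)$ has size at most $p^2w(\phi)$.

Every suffix of $\Theta(k,\pi/2)$ is a concatenation of lists $\Theta(p,\phi)$ with $\phi\ge\pi/2$. This proves the second bound. Any run of consecutive entries consists of such lists followed by a prefix of one more, which proves the first.

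Finally, $\prod_j(1-\eta_j\lambda)=\mathcal T_k(z)/\mathcal T_k(1+4/k^2)$. The denominator is at least $5$, because $\mathcal T_k(1+u)\ge1+k^2u$ for $u\ge0$. □

### 4.2 One cycle

Let $k\le\sqrt\kappa$ be a power of two. With $C_0$ a sufficiently large universal constant, set
$$m=\lceil16\kappa/k^2\rceil\le17\kappa/k^2,\qquad\ell=1+\log(17\kappa),\qquad\beta=C_0\kappa_{\max}k^2\ell^4.$$

**Algorithm 2: Cycle($k$).** For phases $j=0,1,\dots,k$:

1. If $j\ge1$, take one *long* step of length $\eta_j$ with batch size $n$.
2. For $i=1,\dots,m$, take a *short* step of length $1/L$ with batch size $\min\{n,\ n/m+\beta/i\}$.

All batch sizes are at least 1, since $\beta\ge m$. The term $\beta/i$ controls the extra noise that follows the overshoot of a long step.

**Proposition 4.** *Under Assumptions 1–4, Cycle($k$) has total complexity at most $3nk+2C_0\kappa_{\max}k^3\ell^5$. If it starts with error at most $r$, it ends with error at most*
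$$\frac r{16}+\frac{2000\,\bar h}{\mu^2nk^3}.$$
*If all its batches are replaced by full batches, it ends with error at most $r/25$.*

*Proof.* Harmonic sums with at most $m$ or $k+1$ terms are bounded by $\ell$. The cost is therefore at most $kn+(k+1)(n+\beta\ell)$.

The iterates satisfy $e_t=(I-\gamma_tA)e_{t-1}-\gamma_t\xi_t$. The $\xi_t$ are martingale differences, so their contributions to second moments add. Long steps have no noise.

Index the short steps by $(j,i)$. Let $Q_{j,i}=\mathbb E\|\xi\|^2/L^2$ at that step, and let $D_{j,i}=\mathbb E\,e^\top Ae$ just before it. By (1),
$$Q_{j,i}\le q+\frac{2L_{\max}\,i}{L^2\beta}D_{j,i},\qquad q=\frac{2\bar hm}{nL^2}.\tag{2}$$

*Step 1: the end of the cycle.* For $\lambda\in[\mu,L]$, the choice of $m$ gives
$$y\le1+\frac{m\lambda}{2L}\le e^{m\lambda/(2L)}.\tag{3}$$
Thus $y(1-\lambda/L)^m\le1$. By Lemma 3, any product of factors $I-\gamma_tA$ that runs to the end of the cycle has norm at most $1$. The whole product has norm at most $1/5$. The final error is therefore at most
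$$r/25+\sum_{j,i}Q_{j,i}.\tag{4}$$
This proves the full-batch claim.

*Step 2: propagation inside the cycle.* Take short steps $(j',i')$ before $(j,i)$ and put $\Delta=(j-j')m+i-i'$. Let $P(\lambda)$ be the product of the factors $1-\gamma_t\lambda$ strictly between them. It contains $\Delta-1$ short steps.

If $j'<j$, then $\Delta-1\ge(j-j'-1)m$. Lemma 3 and (3) then give $|P(\lambda)|\le2k^2y\,e^{-(\Delta-1)\lambda/(2L)}$. If $j'=j$, then $P(\lambda)=(1-\lambda/L)^{\Delta-1}$. Hence
$$\max_{\lambda\in[\mu,L]}\lambda P(\lambda)^2\le\begin{cases}L/\Delta&j'=j,\\Ck^4(L/\Delta)(1+m/\Delta)^2&j'<j.\end{cases}\tag{5}$$
The same bound applies to the initial error, with $(j',i')=(0,0)$.

*Step 3: the noise does not build up.* Put $Z_j=2\big(mq+r/(j+1)\big)$. We prove by induction in time that
$$Q_{j,i}\le q+\frac{Z_j}{100\ell^2i}\le\frac{Z_j}i.\tag{6}$$
Assume (6) for the earlier steps. By (5), the contributions to $D_{j,i}$ are bounded as follows.

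- The initial error contributes at most $Ck^4Lr/(jm+i)\le Ck^4LZ_j/i$.
- The current phase contributes at most $LZ_j\sum_{i'<i}\frac1{i'(i-i')}\le2\ell LZ_j/i$.
- In earlier phases, $\Delta\ge(j-j')i$. Also $\sum_{j'<j}Z_{j'}/(j-j')\le2\ell Z_j$. So their terms with $\Delta\ge m/2$ contribute at most $Ck^4\ell^2LZ_j/i$.
- The remaining terms have $j'=j-1$, $i'>m/2$ and distinct values $\Delta\in[i,m/2)$. Since $Z_{j-1}\le2Z_j$, they contribute at most $Ck^4LZ_jm\sum_{\Delta\ge i}\Delta^{-3}\le Ck^4LZ_jm/i^2$.

As $i\le m$, we obtain $D_{j,i}\le Ck^4\ell^2LmZ_j/i^2$. Since $m/L\le17/(\mu k^2)$, the last term of (2) is at most $C\kappa_{\max}k^2\ell^2Z_j/(\beta i)$. This proves (6) for large $C_0$.

Summing (6) gives $\sum Q_{j,i}\le3kmq+r/50$, and $3kmq\le1734\,\bar h/(\mu^2nk^3)$. Insert these bounds in (4). □

### 4.3 Total complexity

For a target error $\epsilon$, put $B=\bar h/(\mu^2\epsilon)$. This is the usual statistical cost of SGD. Define
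$$\Psi(B)=\begin{cases}B&B\le n,\\n^{2/3}B^{1/3}&n\le B\le n\kappa^{3/2},\\n\sqrt\kappa\,\Big(1+\log\dfrac B{n\kappa^{3/2}}\Big)&B\ge n\kappa^{3/2}.\end{cases}$$

**Theorem 5.** *There is a schedule that reaches error $\epsilon$ on every problem satisfying Assumptions 1–4, with total complexity at most*
$$C\Big(\Psi(B)+\kappa_{\max}\log(2+r_0/\epsilon)+\kappa_{\max}\min\{B/n,\kappa^{3/2}\}\log^5\kappa\Big).$$

*Proof.* For $B\le n$, use Lemma 2. Otherwise put $a_k=4000\,\bar h/(\mu^2nk^3)$ and use Lemma 2 to reach error $a_1$. Then run Cycle(2), Cycle(4), and so on. Since $a_{k/2}=8a_k$, Proposition 4 shows that the error after Cycle($k$) is at most $a_k$.

Stop when $a_k\le\epsilon$ or when $k$ is the largest power of two not exceeding $\sqrt\kappa$. The last $k$ satisfies $k^3\le C\min\{B/n,\kappa^{3/2}\}$, and the cost bounds of the cycles sum geometrically.

If still $a_k>\epsilon$, then $k>\sqrt\kappa/2$ and $B\ge cn\kappa^{3/2}$. Repeat Cycle($k$) with full batches. Now $m\le68$, so each repetition costs at most $Cn\sqrt\kappa$ and divides the error bound by 25. Since $a_k/\epsilon\le CB/(n\kappa^{3/2})$, the repetitions cost at most $C\Psi(B)$. □

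### 4.4 A matching lower bound

One problem is hard for all schedules with a given budget, so tuning the schedule to the problem does not help.

**Theorem 6.** *For every budget $N=nK\ge1$ there is a problem satisfying Assumptions 1–4 on which every schedule of total complexity at most $N$ has error at least*
$$c\,e^{-12K/\sqrt\kappa}\min\Big\{r_0,\ \frac{\bar h}{\mu^2N(1+K)^2}\Big\}.$$

*Proof.* Let $\Lambda=\min\{L,2\mu(1+K)^2\}\ge2\mu$. Let $\nu$ be the law of $\lambda$ when $1/\lambda$ has the arcsine distribution on $[1/\Lambda,1/\mu]$.

*The problem.* Take the Gaussian quadrature rule for $\nu$ with $\lfloor N\rfloor+1$ nodes $\lambda_a\in[\mu,\Lambda]$ and weights $\omega_a>0$. It is exact up to degree $2\lfloor N\rfloor+1>2T$. Put $A=\operatorname{diag}(\lambda_a)$ and $w=(\sqrt{\omega_a})_a$, a unit vector. Choose reals with $\sum_i\zeta_i=0$ and $\sum_i\zeta_i^2=n$, and set
$$f_i(x)=\tfrac12x^\top Ax+\zeta_i\sqrt{\bar h}\,\langle w,x\rangle,\qquad x_0=\sqrt{r_0}\,w.$$
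Coordinate $a$ of $\xi_t$ has conditional variance at least $(1/\tau_t-1/n)\bar h\omega_a$. Writing $P_t(\lambda)=\prod_{u>t}(1-\gamma_u\lambda)$, we get
$$\mathbb E\|e_T\|^2\ge\int\Big(r_0P_0^2+\bar h\sum_{t\text{ small-batch}}\frac{\gamma_t^2P_t^2}{2\tau_t}\Big)d\nu.\tag{7}$$

*The effect of one step.* Let $u_0$ and $v$ be the midpoint and half-length of $[1/\Lambda,1/\mu]$. The classical formula for the arcsine potential is, for real $u$,
$$\int\log|u-1/\lambda|\,d\nu=\log(v/2)+G(u),\qquad G(u)=\operatorname{arccosh}\max\{1,|u-u_0|/v\}.\tag{8}$$
Here $g:=G(0)=2\operatorname{artanh}\sqrt{\mu/\Lambda}\le3\sqrt{\mu/\Lambda}$. The function $G$ is nonnegative, vanishes at $1/\Lambda$, and is concave and decreasing on $(-\infty,1/\Lambda]$. Hence, for every real $\gamma$,
$$\int\log|1-\gamma\lambda|\,d\nu=G(\gamma)-g\ge-g\min\{1,\Lambda|\gamma|\}.\tag{9}$$

*Conclusion.* Let $s_t$ be the sum of $|\gamma_u|$ over small-batch steps $u>t$. Put $s=1/(3\sqrt{\mu\Lambda})$, so that $g\Lambda s\le1$. By Jensen's inequality and (9),
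$$\int P_t^2\,d\nu\ge e^{-4gK-2}\qquad\text{whenever }s_t\le s.$$
If $s_0\le s$, the error is at least $r_0e^{-4gK-2}$. Otherwise, the small-batch steps with $s_t\le s$ have $\sum|\gamma_t|>s$. By Cauchy–Schwarz they have $\sum\gamma_t^2/\tau_t\ge s^2/N$. The error is then at least $e^{-4gK-2}\bar h/(18\mu\Lambda N)$. Finally, $gK\le3+3K/\sqrt\kappa$. □

**Corollary 7.** *Suppose $n\ge\kappa\kappa_{\max}\log^5\kappa$ and $r_0\ge\bar h/\mu^2$. Let $T^\star(\epsilon)$ be the infimum of the total complexities of schedules that reach error $\epsilon$ on all problems satisfying Assumptions 1–4. Then*
$$c\,\Psi(B)\le T^\star(\epsilon)\le C\big(\Psi(B)+\kappa_{\max}\log(2+r_0/\epsilon)\big).$$

*Proof.* The last term in Theorem 5 is at most $\min\{B/\kappa,n\sqrt\kappa\}\le\Psi(B)$. Conversely, Theorem 6 gives $B\le CN(1+K)^2e^{12K/\sqrt\kappa}$. In each of the ranges $K\le1$, $1\le K\le\sqrt\kappa$ and $K\ge\sqrt\kappa$, this implies $\Psi(B)\le CN$. □

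## 5 Corner Cases

The gain needs both long steps and batch sizes that sometimes decrease. Without either one, the $1/N$ rate of Lemma 2 is optimal in the ranges below. Both proofs use the identity
$$1=P_0(\lambda)+\lambda\sum_t\gamma_tP_t(\lambda)\tag{10}$$
with Cauchy–Schwarz. This device also appears in *The Sample Cost of Long Gradient Steps* (2027).

### 5.1 Constant or increasing batch size

**Theorem 8.** *On the problem of Theorem 6, every schedule with nondecreasing batch sizes and total complexity at most $N$ has error at least*
$$c\,e^{-12K/\sqrt\kappa}\min\{r_0,\bar h/(\mu^2N)\}.$$

*Proof.* The large-batch steps come last. Let $R(\lambda)$ be the product of their factors, and write $P_t=RP_t'$ for $t=0$ and for small-batch $t$.

Apply (10) to the small-batch steps alone. Either $|P'_0|\ge1/2$ or $\sum|\gamma_tP_t'|\ge1/(2\lambda)$. By Cauchy–Schwarz, the integrand of (7) is at least
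$$\tfrac18R(\lambda)^2(\mu/\lambda)^2\min\{r_0,\bar h/(\mu^2N)\}.$$
Equation (9) gives $\int\log|R|\,d\nu\ge-2gK$, and (8) gives $\int\log(\mu/\lambda)\,d\nu\ge-\log8$. Apply Jensen's inequality. □

For example, take $B=n\sqrt\kappa$ in the setting of Corollary 7. Nondecreasing batch sizes need order $n\kappa^{1/2}$ evaluations. Beyond burn-in, Theorem 5 needs order $n\kappa^{1/6}$.

### 5.2 Short step size

**Proposition 9.** *Let $K\le\kappa/32$. On the problem of Theorem 6, every schedule with steps in $[0,2/L]$ and total complexity at most $N$ has error at least $c\min\{r_0,\bar h/(\mu^2N)\}$.*

*Proof.* The set $\{\lambda\le2\mu\}$ has $\nu$-measure at least $1/2$. Since $|P_t|\le1$, the large-batch steps contribute at most $8K/\kappa\le1/4$ to (10) on this set. So either $|P_0|\ge1/4$, or the small-batch steps have $\sum|\gamma_tP_t|\ge1/(4\mu)$. Apply Cauchy–Schwarz in (7). □

## 6 Beyond quadratic objectives

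### 6.1 Lipschitz Hessians

The same schedule works for objectives such as regularized logistic regression when the dataset is large enough.

**Theorem 10.** *Let Assumptions 1–3 hold and let $\nabla^2f$ be $\rho$-Lipschitz. Let $K\in[2,\sqrt\kappa]$ be a power of two, let $\delta\in(0,1)$, and suppose*
$$n\ge\frac C\delta\Big(\kappa^4\kappa_{\max}+\frac{\kappa^8\rho^2\bar h}{\mu^4}\Big).$$
*Run the schedule of Theorem 5 through Cycle($K$). Its total complexity is at most $C\big(nK+\kappa_{\max}\log(2+r_0\mu^2n/\bar h)\big)$. With probability at least $1-\delta$,*
$$\|x_T-x^\star\|^2\le\frac{C\bar h}{\delta\mu^2nK^3}.$$

*Proof.* The cost follows from Lemma 2 and the count in Proposition 4. Put $v=\bar h/(\mu^2n)$ and $A=\nabla^2f(x^\star)$. Count time from the start of Cycle(2), so that $\mathbb E\|e_0\|^2\le Cv$ and $T\le C\kappa$.

In each cycle, $\sum_j\eta_j\le2\mathcal T_k'(1)/W=4/\mu$, and the short steps have total length at most $34/(\mu k)$. Thus $\sum_t\gamma_t\le C\ell/\mu$. By Lemma 3 and (3), every product of consecutive factors $I-\gamma_tA$ has norm at most $18\kappa$. Products ending at $T$ have norm at most $1$.

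Let $R^2=C_1\kappa^3v/\delta$, and let $t^*$ be the first time that $\|e_t\|>R$. Define
$$z_0=e_0,\qquad z_t=(I-\gamma_tA)z_{t-1}-\gamma_t\xi_t\mathbf 1\{t\le t^*\}.$$
The condition on $n$ gives $LL_{\max}R^2\le\bar h$. By (1), the stopped noise has variance at most $4\bar h(1/\tau_t-1/n)$.

Cycle($k$) therefore multiplies $\mathbb E\|z\|^2$ by at most $1/25$ and adds at most $Cv/k^3$. It follows that $\mathbb E\|z_T\|^2\le Cv/K^3$ and $\mathbb E\|z_t\|^2\le C\kappa^2v$ for all $t$. For a large universal $C_1$, Markov's inequality and a union bound give, with probability at least $1-\delta$,
$$\max_t\|z_t\|\le R/2,\qquad\|z_T\|^2\le Cv/(\delta K^3).$$

We have $\|\nabla f(x^\star+e)-Ae\|\le\rho\|e\|^2/2$. The condition on $n$ makes $\rho R/\mu$ at most a small constant times $\kappa^{-5/2}$. So for $t\le\min\{t^*,T\}$,
$$\|e_t-z_t\|\le C\kappa\ell\rho R^2/\mu\le R/2.$$
On the event above, the iterates therefore never leave the ball of radius $R$. At the final time,
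$$\|e_T-z_T\|\le C\ell\rho R^2/\mu\le C\ell\kappa^{-1}\sqrt{v/\delta}\le C\sqrt{v/(\delta K^3)}.\qquad\square$$

### 6.2 Smoothness and a variance bound are not enough

Theorems 5 and 10 use the sampling only through Lemma 1. We now show that Lemma 1 cannot give such a gain for all smooth strongly convex functions. The noise below changes direction with time and is not claimed to come from a fixed finite sum.

**Theorem 11.** *Consider a schedule with nonnegative steps and total complexity $N=nK$, and suppose $\log\kappa\ge C\log^2(2+K)$. There are a function $f$ satisfying Assumption 1, a start with $\|e_0\|^2=r_0$, and independent centered vectors with $\|\xi_t\|^2=(1/\tau_t-1/n)\bar h$, such that the iteration $x_t=x_{t-1}-\gamma_t(\nabla f(x_{t-1})+\xi_t)$ has error at least*
$$c\min\{r_0,\bar h/(\mu^2N)\}.$$

The proof gives each noise vector its own coordinates, as in Grimmer and Shen (2026). It then amplifies the noise along selected steps. Functions adapted to selected long steps are due to Ma and Chen (2026), and chains of one-sided Huber functions to Jung et al. (2026).

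Rescale so that $\mu=1$ and $L=\kappa$, and delete steps of length zero. Put $\alpha=4/\kappa$ and $s(q,p)=\sum_{q<t<p}\gamma_t$.

**Definition 2.** A *chain from $q\ge0$* is a sequence $q=t_0<t_1<\dots<t_J<t_{J+1}=T+1$, with $J\ge0$, in which $t_1,\dots,t_J$ are large-batch steps. Writing $h_j=\gamma_{t_j}$ and $s_j=s(t_{j-1},t_j)$, we require
$$s_j\le\tfrac14\quad(1\le j\le J+1),\qquad h_j\ge16s_js_{j+1}\quad(1\le j<J).$$
Its *gain* is $\prod_{j=1}^Jh_j/(4(s_j+\alpha))$.

**Lemma 12.** *For each chain from $q$ there is a 1-strongly convex, $\kappa$-smooth function $F$ on $\mathbb R^{J+1}$, minimized at $0$, with the following property. Gradient descent with steps $\gamma_{q+1},\dots,\gamma_T$, started at the first basis vector, ends with norm at least half the gain.*

*Proof.* Set $D_0=1$, $c_1=0$, and
$$a_j=\frac{D_{j-1}}{4(s_j+\alpha)},\qquad D_j=a_jh_j,\qquad c_{j+1}=a_j\Big(1-\prod_{t_{j-1}<t<t_j}(1-\gamma_t)\Big).$$
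Then $D_J$ is the gain and $0\le c_{j+1}\le a_js_j$. Let $\varphi_j(0)=0$ and $\varphi_j'(z)=\min\{a_j,\kappa z_+/8\}$, and define
$$F(x)=\tfrac12\|x\|^2+\sum_{j=1}^J\varphi_j\big(x^{(j)}-x^{(j+1)}-c_j\big).$$
This function is minimized at $0$ and is $(1+\kappa/2)$-smooth.

Write $x^{(j)}=y_{j-1}-y_j$ with $y_{J+1}=0$. Initially $y_0=1$ and the other $y_j$ vanish. A step of length $\gamma$ acts by
$$y_0\leftarrow(1-\gamma)y_0,\qquad y_j\leftarrow(1-\gamma)y_j+\gamma\varphi_j'(y_{j-1}-2y_j+y_{j+1}-c_j).$$
We prove two statements by induction on $j$:

- just after step $t_{j-1}$, we have $y_j=\dots=y_J=0$;
- before every step in $(t_{j-1},t_j]$, we have $y_{j-1}\ge c_j+D_{j-1}/2$.

They hold for $j=1$, because $y_0\ge3/4$ there. Assume them for $j$. As long as $y_j\le c_{j+1}$, the later variables stay zero, and the argument of $\varphi_j'$ is at least $D_{j-1}/2-2a_js_j=8a_j/\kappa$. So $\varphi_j'=a_j$, and $y_j$ increases to exactly $c_{j+1}$ just before step $t_j$.

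That step leaves the later variables at zero and gives
$$y_j=c_{j+1}+h_j(a_j-c_{j+1})\ge c_{j+1}+\tfrac34D_j.$$
Since $\varphi_j'\ge0$, throughout the next gap we have
$$y_j\ge(1-s_{j+1})\big(c_{j+1}+\tfrac34D_j\big).$$
For $j<J$ this is at least $c_{j+1}-a_js_js_{j+1}+\frac9{16}D_j\ge c_{j+1}+D_j/2$, which closes the induction. For $j=J$ it gives $x^{(J+1)}=y_J\ge D_J/2$ at the end. If $J=0$, the final iterate is at least $3/4$. □

Let $\Gamma_q$ be the largest gain of a chain from $q$, or $0$ if there is none. Define the *weights* $u_q=\gamma_q\Gamma_q$ for $q\ge1$, and let $\Phi$ be the total weight of the small-batch steps.

**Lemma 13.** *If $\log\kappa\ge C\log^2(2+K)$, then $\Gamma_0\ge1/2$ or $\Phi\ge1/16$.*

*Proof.* Suppose both fail. Put $k=2+2K$, which bounds the number of large-batch steps. Let $M$ be the maximum of $1$ and their weights. We show that the total weight keeps doubling as shorter large-batch steps are included, although it cannot exceed $(k+1)M$.

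*Extending a chain.* If $p$ is large-batch, $q<p$ and $s(q,p)\le u_p/(4M)$, then
$$\Gamma_q\ge\frac{u_p}{4(s(q,p)+\alpha)}.\tag{11}$$
To see this, assume $u_p>0$ and prepend $q$ to a best chain from $p$. The new gap is at most $1/4$. If the old chain has $J\ge1$ and first gap $s_1$, then $u_p\le\gamma_pM/(4(s_1+\alpha))$. Hence $\gamma_p\ge16s_1s(q,p)$, as Definition 2 requires.

*Weight in a window.* Let $p$ be large-batch and $\alpha\le b\le w\le u_p/(4M)$. By (11) and $\Gamma_0<1/2$, we have $s(0,p)>w$. So the window $I=\{1\le q<p:s(q,p)<w\}$ has total length at least $w$. Comparison with an integral gives
$$\sum_{q\in I}\frac{\gamma_q}{s(q,p)+b}\ge\log(w/b).$$
Large-batch steps shorter than $b/k$ contribute at most $1$ to this sum. By (11), the other steps of $I$ have total weight at least
$$\tfrac14u_p\big(\log(w/b)-1\big).\tag{12}$$

*Initial weight.* Put $b_j=k^{-60(j+1)}$ for $0\le j\le j^*=\lceil\log_2k\rceil+4$. The hypothesis on $\kappa$ ensures $b_{j^*}\ge\alpha$. Let $U_j$ be $\Phi$ plus the weight of the large-batch steps of length at least $b_j$.

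We claim $U_0\ge M/8$. If $M>1$, apply (12) to a large-batch step of weight $M$, with $w=1/4$ and $b=kb_0$. Now let $M=1$. The total step length exceeds $1/4$, since otherwise $\Gamma_0\ge1$. The steps with $s(q,T+1)\le1/4$ therefore have total length above $1/4$, and each has $\Gamma_q\ge1$. So $U_0\ge1/4-kb_0\ge1/8$.

*Doubling.* Fix $j<j^*$. Since $\Phi<U_j/2$, the large-batch steps counted in $U_j$ have weight at least $U_j/2$. Sort them by decreasing weight. For some $i$, the $i$-th weight $\theta$ satisfies
$$i\theta\ge\frac{U_j}{2(1+\log k)},\qquad\text{and so}\qquad\theta\ge\frac M{16k^2}.$$
Give each of the first $i$ steps a window of width $w=b_j/(128k^2)\le\theta/(4M)$. If one of these steps $q$ lay in the window of another, (11) would give $u_q>b_j\theta/(8w)\ge M$, which is impossible. The windows are therefore disjoint. Applying (12) with $b=kb_{j+1}$ gives
$$U_{j+1}\ge\frac{i\theta}4\big(57\log k-\log128-1\big)\ge2U_j.$$
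Thus $U_{j^*}\ge2kM$. But $U_{j^*}\le kM+\Phi<(k+1)M$, a contradiction. □

*Proof of Theorem 11.* Give each $q\in\{0,\dots,T\}$ its own block of coordinates. Start block $0$ at $\sqrt{r_0}$ times its first basis vector and the other blocks at zero. Let $\xi_q$ point along the first basis vector of block $q$, with the prescribed norm and an independent uniform sign.

Put $b=\sqrt{r_0}$ for $q=0$ and $b=\gamma_q\|\xi_q\|$ otherwise. On block $q$ use $b^2F(x/b)$, where $F$ comes from Lemma 12 for a best chain from $q$. If there is no chain or $b=0$, use $\frac12\|x\|^2$. Let $f$ be the sum over blocks.

Block $q\ge1$ rests at zero until step $q$. With probability $1/2$ it then moves to $b$ times its first basis vector. Lemma 12 and Cauchy–Schwarz give
$$\mathbb E\|e_T\|^2\ge\frac{r_0\Gamma_0^2}4+\sum_{q\text{ small-batch}}\frac{\bar hu_q^2}{16\tau_q}\ge\frac{r_0\Gamma_0^2}4+\frac{\bar h\Phi^2}{16N}.$$
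Apply Lemma 13 and undo the rescaling. □

## 7 Conclusion

On large quadratic finite sums, batch size control cannot be replaced by step size control. For $1\le K\le\sqrt\kappa$ epochs beyond burn-in, using both gives error of order $\bar h/(\mu^2nK^3)$. No predetermined schedule does better, and nondecreasing batch sizes lose a factor $K^2$. The upper bound extends to Lipschitz Hessians for larger $n$. For general smooth objectives with large $\kappa$, it cannot follow from the variance bound alone.

Our schedule needs the problem constants, and our lower bounds do not cover rules that react to the observed iterates. We have not optimized the conditions on $n$. It also remains open whether Theorem 11 holds for a fixed finite sum of convex functions.
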